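# How Far Can DIPPA Be Improved? Tight Bounds for Splitting and Restarting in Bilinear Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limits of DIPPA, the inexact splitting method of Xie, Han and Zhang for $\min_x\max_y\, g(x)+x^\top Ay-h(y)$. When $g$ and $h$ have condition number $\kappa$, DIPPA evaluates $\tilde O(\kappa^{3/4})$ gradients, while methods with momentum need only $\tilde O(\kappa^{1/2})$.

We first grant DIPPA exact coupling solves for free. At its step size, no linear-span inner solver, tolerance rule or relaxation lowers the exponent $3/4$, however adaptively it is chosen. Over all constant step sizes the lower bound is $\kappa^{2/3}$. On quadratics this is attained by a longer step combined with randomly chosen inner accuracy.

We then consider all linear-span methods that treat $x$ and $y$ alike and restart from their current point after at most $p\ge2$ coupling products. Their optimal complexity is $\Theta\big((\chi+\sqrt\kappa+\sqrt{\kappa\chi/p})\log\frac1\varepsilon\big)$, where $\chi$ is the coupling condition number.

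## 1 Introduction

Our subject is the bilinear saddle point problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)=g(x)+\langle x,Ay\rangle-h(y),\tag{1}$$
which models regularized matrix games, empirical risk minimization and policy evaluation. We work in the balanced case, where $g$ and $h$ are both $L$-smooth and $\mu$-strongly convex and $\|A\|\le a$. Write $\kappa=L/\mu$ and $\chi=a/\mu$.

Xie, Han and Zhang [1] solve (1) by alternating a proximal step on $g-h$ with a proximal step on the coupling, both with step size $\alpha=1/\sqrt{L\mu}$. Their method, DIPPA, has complexity $\tilde O(\chi+\kappa^{3/4})$. The second term comes from $\sqrt\kappa$ outer iterations of $\kappa^{1/4}$ gradients each. The general lower bound is $\tilde\Omega(\chi+\sqrt\kappa)$ [3, 4], and methods that carry momentum through the whole run have since attained it [5, 6, 7].

These results do not say whether $\kappa^{3/4}$ comes from the design of DIPPA or only from its tuning. DIPPA passes a single point from one outer iteration to the next. On quadratics this restriction is harmless for curvature alone and for coupling alone, because step-size schedules can replace momentum in either case [10, 11]. We show that it is costly when both are present.

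Our first result concerns DIPPA with any step size $\alpha$ and any inner solvers. With $t=\alpha L$, it needs
$$\Omega\Big(\Big(\frac{\kappa}{\sqrt{1+t}}+t\Big)\log\frac1\varepsilon\Big)$$
gradients. This is $\kappa^{3/4}$ at the step size of [1], and its minimum over $\alpha$ is of order $\kappa^{2/3}$. On quadratics the bound is attained for every $t\ge1$: most iterations take one gradient step, and a few random ones solve the subproblem to constant accuracy. The variation is essential, since repeating one fixed inner solver costs $\kappa^{3/4}$ at every step size.

Our second result allows gradients and coupling products to be interleaved freely. If a method treats the two players alike and restarts after at most $p\ge 2$ products, its best possible complexity is
$$\Theta\Big(\Big(\chi+\sqrt\kappa+\sqrt{\kappa\chi/p}\Big)\log\frac1\varepsilon\Big).$$
For $\chi\ge\sqrt\kappa$, DIPPA has $p=\tilde O(\chi/\sqrt\kappa)$. Its whole bound $\tilde O(\chi+\kappa^{3/4})$ is therefore optimal for that restart length.

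The lower bounds are proved in the linear-span setting, as used in [1]. The $\kappa^{2/3}$ upper bound is for quadratics and counts gradients only. The upper bound for restarted methods holds for all $g,h$ and counts every operation.

Section 2 defines the two classes of methods, and Section 3 discusses earlier work. Section 4 states the tools, Section 5 the results, and Section 6 what remains open. The longer proofs are in the Appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathrm i$ for the imaginary unit. Throughout, $\kappa\ge8$ and $\chi\ge1$. For $z=(x,y)$ put
$$F(z)=g(x)+h(y),\qquad Sz=(Ay,-A^\top x),\qquad T(z)=\nabla F(z)+Sz.$$
The map $S$ is skew-symmetric, and the saddle point $z^*$ is the zero of $T$. A *gradient* is one evaluation of $\nabla F$, and a *product* is one application of $S$. The goal is a point with $\|z-z^*\|\le\varepsilon\|z_0-z^*\|$.

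**Definition 1.** A *DIPPA-type method* with step size $\alpha>0$ proceeds as follows. At the current point $z$, form
$$\Phi(u)=F(z+u)+\langle Sz,u\rangle+\frac1{2\alpha}\|u\|^2,$$
which separates into an $x$-part and a $y$-part. In iteration $k$, run a linear-span method on each part, starting from $0$ and using at most $m_k\ge1$ gradients. Thus every query, and the output, lies in the span of the earlier gradients of that run. With $u$ the pair of outputs, move to
$$z^+=z+2(I+\alpha S)^{-1}u.\tag{2}$$
The cost of the method is $\sum_k m_k$. The linear solve is free.

Accelerated gradient descent as the inner solver gives Algorithm 4 of [1] with its second subproblem solved exactly. The definition demands no accuracy of $u$, and the two players may use different solvers. Outputs may be rescaled, so all relaxation parameters are included.

**Definition 2.** A *cycle* from $z$ begins with $V=\operatorname{span}\{T(z)\}$, at the cost of one gradient and one product. It repeatedly picks $v\in V$ and enlarges $V$ by either $\nabla F(z+v)-\nabla F(z)$ or $Sv$. It ends at a point of $z+V$. A *$p$-restarted method* is a sequence of cycles, each starting where the last one ended and making at most $p$ products.

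The number of gradients in a cycle is unrestricted. These methods are *symmetric*, in that they apply the same coefficients to $x$ and $y$. Examples are the extragradient method and, on quadratics, restarted GMRES. Another is DIPPA with a Krylov solver for (2), an option proposed in [1]. Since $I+\alpha S$ has condition number at most $1+\alpha a$, that version has $p=\tilde O(1+\chi/\sqrt\kappa)$.

In both definitions, all scalar choices may depend on the full history, on random bits, and even on the instance itself.

## 3 Related Work

DIPPA extends the inexact Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [2] to nonlinear problems. Wang and Li [9] used a recursive form of HSS for quadratic games. Optimal methods for (1) appear in [5, 6, 7]. Kovalev and Borodich [8] give tight separate counts of gradients and products. Table 1 compares these bounds with ours.

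Young [10] accelerated gradient descent on quadratics by step sizes alone, and Shugart and Altschuler [11] did the same for bilinear games. For nonquadratic minimization, Altschuler and Parrilo [13] obtained partial acceleration. Ma and Chen [14] and Jeong and Hong [15] proved lower bounds for predetermined schedules, following work of Arjevani and Shamir [16] on oblivious and stationary methods. Our lower bounds cover adaptive choices and hold already on quadratics.

Potential theory in one complex variable is a standard route to lower bounds for Krylov methods and games [17, 18]. With it, Shugart and Altschuler [12] separated symmetric from asymmetric methods by a constant factor. Our arguments use two variables, curvature and coupling, and exploit the factorization of the error into one factor per iteration. Measuring a product of polynomials by a logarithmic integral is an idea of Mahler [19].

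The upper bounds also borrow ideas. Algorithm 1 skips an expensive step at random, as ProxSkip does [22], and its weighted norm comes from random block-coordinate fixed-point iterations [21]. Algorithm 2 combines accelerated gradient sliding [23] with the reflected step of [24]. Proposition 11 uses the transformation of Bramble and Pasciak [25].

**Table 1.** Complexities in the balanced case, with logarithmic factors omitted.

| References | Methods | Operations counted | Complexity |
|---|---|---|---|
| [3, 4] and [5, 6, 7] | all first-order | all | $\Theta(\chi+\sqrt\kappa)$ |
| [9] | proximal best response | all | $O(\chi+\sqrt{\kappa\chi})$ |
| [1] | DIPPA | all | $O(\chi+\kappa^{3/4})$ |
| Theorem 5 and [1] | DIPPA-type, $\alpha=1/\sqrt{L\mu}$ | gradients | $\Theta(\kappa^{3/4})$ |
| Theorems 5 and 7 | DIPPA-type, best $\alpha$, quadratics | gradients | $\Theta(\kappa^{2/3})$ |
| Corollary 10 | $p$-restarted | all | $\Theta(\chi+\sqrt\kappa+\sqrt{\kappa\chi/p})$ |

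## 4 Proof Components

The lower bounds rest on one family of instances and three inequalities. All four lemmas are proved in Appendix A.

### 4.1 Diagonal Instances

The *block* $(\lambda,s)$ is the problem $\frac\lambda2x^2+sxy-\frac\lambda2y^2$ with $x,y\in\mathbb R$. Its operator $T$ is the matrix
$$M=\lambda I+sJ,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
A direct sum of blocks from $[\mu,L]\times[-a,a]$ is an instance of (1) with $z^*=0$. For a real $2\times2$ matrix function $E(\lambda,s)$, let $Ez_0$ denote its blockwise action on $z_0$.

**Lemma 1.** *Let $\nu$ be a probability measure on $[\mu,L]\times[-a,a]$. Let $\mathcal V$ be an $n$-dimensional space of continuous functions on this rectangle that contains the constants. There are a direct sum of at most $2n$ blocks and a unit vector $z_0$ such that*
$$\|Ez_0\|\ge\frac1{\sqrt2}\exp\int\log\|E\|_F\,d\nu\qquad\text{whenever }\|E\|_F^2\in\mathcal V.$$

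The instance does not depend on $E$. This is why adaptivity will not help.

### 4.2 Inequalities for Logarithmic Integrals

The first inequality charges a polynomial for making progress at the low end of the spectrum. Logarithmic integrals add under multiplication, so these charges accumulate over the iterations.

**Lemma 2.** *For an interval $[c,c+\ell]$ and $\delta>0$, there is a probability measure $\omega_\delta$ on the interval with the following property. If $Q$ is a complex polynomial of degree at most $m$, and $Q(\lambda_0)=1$ at a point with $0<|\lambda_0-c|\le\delta$, then*
$$\log\Big(1+\Big(\frac{\delta}{|\lambda_0-c|}-1\Big)|Q(c)-1|\Big)\le\int\log|Q|\,d\omega_\delta+2m\sqrt{\delta/\ell}.$$

The other two are standard estimates for harmonic measure [20].

**Lemma 3.** *Let $0<\mu<b$ and $D=\{|w|<b,\ \operatorname{Im}w>0\}$. There are measures $\nu_0$ on the diameter of $D$ and $\nu_1$ on its open arc, of masses $1-\theta$ and $\theta\le\frac{4\mu}{\pi b}$, such that*
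$$\log\|E(\mathrm i\mu)\|\le\int\log\|E\|\,d\nu_0+\int\log\|E\|\,d\nu_1$$
*for every scalar or matrix function $E$ analytic near $\overline D$.*

**Lemma 4.** *For $\operatorname{Im}w>0$ there is a probability measure $\eta_w$ on $[-a,a]$ such that $\int\sqrt{|s|}\,d\eta_w\le\sqrt{2|w|}$ and, for every polynomial $Q$ of degree at most $p$,*
$$\log|Q(w)|\le\int\log|Q|\,d\eta_w+p|w|/a.$$

## 5 Methodology

We first bound DIPPA-type methods from below and give an algorithm that meets the bound. We then do the same for restarted methods. Finally, we show that symmetry is needed in the second result.

### 5.1 DIPPA with Arbitrary Inner Solvers

Put $t=\alpha L$ and $C(t)=\kappa/\sqrt{1+t}+t$.

**Theorem 5.** *For every $\alpha>0$ and $N\ge1$ there are a quadratic instance of dimension $O(N^2)$ with $\|A\|\le L$, and a point $z_0\ne z^*$, with the following property. Every run of a DIPPA-type method with step size $\alpha$ and cost at most $N$ ends at a point $z_K$ with*
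$$\|z_K-z^*\|\ge\tfrac12\exp\big(-30N/C(t)\big)\,\|z_0-z^*\|.$$

The step size of [1] has $t=\sqrt\kappa$, so $C(t)=\Theta(\kappa^{3/4})$. For this step size and $\kappa\ge25$, the instance even has $\|A\|\le\sqrt{L\mu}$. For an arbitrary step size, the AM–GM inequality gives
$$C(t)\ge3(\kappa/2)^{2/3}-1\ge\kappa^{2/3}.$$

A fixed inner solver cannot reach this smaller value.

**Corollary 6.** *Suppose that every iteration runs the same $m$-step inner methods, with coefficients independent of the instance. Then, for every $\alpha>0$, there is a block with $|s|\le L$ on which the iteration matrix has spectral radius at least $\exp(-27m\kappa^{-3/4})$.*

Both statements are proved in Appendix B.

### 5.2 DIPPA with Random Inner Accuracy

With a long step size, directions of high curvature need many outer iterations, but one gradient step per iteration suffices for them. Directions of low curvature need accurate inner solves, but only a few. Algorithm 1 serves the two at different frequencies.

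**Algorithm 1** (DIPPA with random inner accuracy)

1. **Input:** $z_0$, a step size with $t=\alpha L\ge1$, and a run length $K$. Set $m=\lceil\sqrt{1+t}\,\rceil$.
2. **For** $k=1,\dots,K$, form $\Phi$ at $z_{k-1}$ and toss an independent coin:
   - With probability $1/m$, run $m$ steps of Chebyshev iteration on $\Phi$ from $0$, tuned to the interval $[1/\alpha,L+1/\alpha]$. Let $u$ be $3/4$ times the result.
   - Otherwise let $u=-T(z_{k-1})/(L+1/\alpha)$.
   - Set $z_k=z_{k-1}+2(I+\alpha S)^{-1}u$.
3. **Output:** $z_K$.

**Theorem 7.** *Let $g,h$ be quadratic and let $A$ be arbitrary. Algorithm 1 evaluates at most $2K$ gradients in expectation, and*
$$\mathbb E\|z_K-z^*\|^2\le8\sqrt t\,\big(1+\alpha^2\|A\|^2\big)\exp\Big(-\frac{K}{12\,C(t)}\Big)\|z_0-z^*\|^2.$$

The proof is in Appendix C. Thus the rate in Theorem 5 is tight up to a constant for every $t\ge1$, and $\alpha=\kappa^{2/3}/L$ gives $\tilde O(\kappa^{2/3})$ gradients. The proof uses neither the block structure nor any commutativity. It therefore applies to inexact HSS for every real linear system with positive definite symmetric part.

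### 5.3 Symmetric Restarted Methods

**Theorem 8.** *Let $1\le p<\chi$ and $N\ge1$. There are a quadratic instance of dimension $O(pN^2)$ with $\|A\|\le a$, and a point $z_0\ne z^*$, with the following property. Every run of a $p$-restarted method with at most $N$ gradients ends at a point $z_K$ with*
$$\|z_K-z^*\|\ge\exp\Big(-14N\sqrt{\frac{p}{\kappa\chi}}\Big)\|z_0-z^*\|.$$

The proof is in Appendix D. The matching cycle keeps its momentum while it updates the coupling term $n$ times.

**Algorithm 2** (sliding cycle)

1. **Input:** a point $z$ and an integer $n\ge1$. Set $\eta=1/(2a)$ and $v_0=\bar v_0=c_0=c_{-1}=z$.
2. List the points of $[0,n\eta]$ of the form $j\eta$ or $j^2/(4L)$, with $j$ an integer, as $0=\tau_0<\dots<\tau_m$. Put $\gamma_i=\tau_i-\tau_{i-1}$ and $I_j=\{i:(j-1)\eta<\tau_i\le j\eta\}$.
3. **For** $j=1,\dots,n$, set $r_j=S(2c_{j-1}-c_{j-2})$. For each $i\in I_j$ in order, compute
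$$\begin{aligned}\hat v_i&=(\tau_{i-1}\bar v_{i-1}+\gamma_iv_{i-1})/\tau_i,\\ v_i&=\arg\min_v\Big\{\langle\nabla F(\hat v_i)+r_j,v\rangle+\tfrac1{2\eta}\|v-c_{j-1}\|^2+\tfrac1{2\gamma_i}\|v-v_{i-1}\|^2\Big\},\\ \bar v_i&=(\tau_{i-1}\bar v_{i-1}+\gamma_iv_i)/\tau_i.\end{aligned}$$
Then set $c_j=\eta^{-1}\sum_{i\in I_j}\gamma_iv_i$.
4. **Output:** $z^+=(\mu n\eta\,\bar v_m+v_m+\tilde c)/(2+\mu n\eta)$, where $\tilde c=c_n-\eta S(c_n-c_{n-1})$.

**Theorem 9.** *For all $L$-smooth and $\mu$-strongly convex $g,h$, Algorithm 2 is a cycle with at most $n+1$ products and $n+\sqrt{2n\kappa/\chi}$ gradients, and*
$$\|z^+-z^*\|^2\le\Big(1+\frac n{4\chi}\Big)^{-1}\|z-z^*\|^2.$$

The proof is in Appendix E. Together, the two theorems determine the complexity of the class.

**Corollary 10.** *For $p\ge2$ and $\varepsilon\le1/2$, the optimal worst-case number of gradients and products among $p$-restarted methods is*
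$$\Theta\Big(\big(\chi+\sqrt\kappa+\sqrt{\kappa\chi/p}\big)\log\frac1\varepsilon\Big).$$

*Proof.* For the upper bound, repeat Algorithm 2 with $n=\min\{p-1,\lfloor\chi\rfloor\}$. By Theorem 9, $O((\chi/n)\log\frac1\varepsilon)$ cycles suffice.

For the lower bound, Theorem 8 gives the third term when $p<\chi$. Otherwise that term is at most $\sqrt\kappa$. The first two terms are the known bounds [3, 4], and they also follow from our lemmas. After $N$ operations, the error polynomial $E$ of Appendix D has degree at most $N$ in each variable, with $E(0,0)=E(\mu,\mathrm i\mu)=1$. Lemma 2 with $\delta=\mu$ and Lemma 4 with $w=\mathrm i\mu$ give
$$\int\log|E(\lambda,0)|\,d\omega_\mu\ge-\frac{2N}{\sqrt{\kappa-1}},\qquad\int\log|E(\mu,s)|\,d\eta_{\mathrm i\mu}\ge-\frac N\chi.$$
Now apply Lemma 1. ∎

### 5.4 Asymmetric Restarted Methods

Theorem 8 fails if a cycle may use different coefficients for the two players. Write $T(z)=(r_x,r_y)$ and consider
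$$x^+=x-\tau r_x,\qquad y^+=y-\tau\big(r_y+\tfrac2\mu A^\top r_x\big).\tag{3}$$
This step uses one gradient and two products, and it keeps only the current point.

**Proposition 11.** *For each $K$ there are step sizes $\tau_1,\dots,\tau_K$, depending only on $K,\mu,L,a$, such that on every quadratic instance the iteration (3) satisfies*
$$\|z_K-z^*\|\le2\sqrt{2\kappa}\,\exp\big(-K/\sqrt{\kappa+\chi^2}\big)\|z_0-z^*\|.$$

*Proof.* Let $H_x,H_y$ be the Hessians of $g,h$. Put $W_x=\frac2\mu H_x-I$ and $W=\operatorname{diag}(W_x,I)$, so that $I\preceq W\preceq2\kappa I$. A step multiplies the error by $I-\tau B$, where
$$B=\begin{pmatrix}H_x&A\\A^\top W_x&H_y+\frac2\mu A^\top A\end{pmatrix}.$$
The matrix $WB$ is symmetric, and
$$z^\top WBz=\tfrac\mu2\big\|W_xx+\tfrac2\mu Ay\big\|^2+\tfrac\mu2x^\top W_xx+y^\top H_yy.$$
By Cauchy–Schwarz, the first term is at most $(L+2\mu\chi^2)\,z^\top Wz$. Hence $B$ is self-adjoint in the $W$ inner product, with spectrum in $[\mu/2,\,2\mu(\kappa+\chi^2)]$. Let the $1/\tau_k$ be the Chebyshev nodes of this interval. The $W$-norm of the error is then multiplied by at most $2\exp(-K/\sqrt{\kappa+\chi^2})$. ∎

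For $\chi=\sqrt\kappa$ and $p=2$, symmetric and asymmetric restarted methods therefore differ on quadratics by a factor $\tilde\Theta(\kappa^{1/4})$.

## 6 Conclusion

The exponent $3/4$ of DIPPA is optimal for its step size, for its use of a fixed inner solver, and, among symmetric methods with $\chi\ge\sqrt\kappa$, for its restart length. Changing the step size and varying the inner accuracy lowers the gradient exponent on quadratics to $2/3$, and no further.

Several cases remain open. We do not know whether $2/3$ is attainable for nonquadratic $g,h$, or whether varying $\alpha$ between iterations can beat it. We also have not determined the sharp bounds when $\kappa_x\ne\kappa_y$.

## Appendix A. Technical Lemmas

*Proof of Lemma 1.* By Carathéodory's theorem, some probability measure with at most $n$ atoms has the same integrals as $\nu$ on $\mathcal V$. For an atom of weight $\beta$, take two copies of the corresponding block. Give $z_0$ the components $\sqrt{\beta/2}\,(1,0)$ and $\sqrt{\beta/2}\,(0,1)$ in them. Then $\|z_0\|=1$ and $\|Ez_0\|^2=\frac12\int\|E\|_F^2\,d\nu$. Jensen's inequality finishes the proof. ∎

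*Proof of Lemma 2.* Translate so that $c=0$, and let $\varphi(\zeta)=-\ell(1-\zeta)^2/(4\zeta)$. This maps the unit circle onto $[0,\ell]$. Choose $r\in(0,1)$ with $\varphi(r)=-\delta$. Then
$$\log(1/r)=2\operatorname{arsinh}\sqrt{\delta/\ell}\le2\sqrt{\delta/\ell}.$$
Let $\omega_\delta$ be the image under $\varphi$ of the Poisson measure of the unit disk at $r$.

Every $w\in\mathbb C$ equals $\varphi(\xi)$ for some $0<|\xi|\le1$. For $|\zeta|=1$,
$$|\varphi(\zeta)-w|=\frac{\ell}{4|\xi|}\,|1-\zeta\xi|\,|1-\zeta\bar\xi|.$$
Use the Poisson formula and the identity $|1-r\xi|^2=r|1-\xi|^2+(1-r)(1-r|\xi|^2)$ to get
$$\exp\int\log|\lambda-w|\,d\omega_\delta(\lambda)=\frac{\ell|1-r\xi|^2}{4|\xi|}\ge r|w|+\frac\ell4(1-r)^2=r(|w|+\delta).$$
Write $Q(\lambda)=\beta\prod_j(\lambda-w_j)=\sum_j\beta_j\lambda^j$. Multiplying over the roots gives
$$r^{-m}\exp\int\log|Q|\,d\omega_\delta\ge|\beta|\prod_j(|w_j|+\delta)\ge\sum_j|\beta_j|\delta^j.$$
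Put $\rho=\delta/|\lambda_0|\ge1$. Since $Q(\lambda_0)=1$,
$$\sum_{j\ge1}|\beta_j|\delta^j\ge\rho\sum_{j\ge1}|\beta_j||\lambda_0|^j\ge\rho\,|\beta_0-1|.$$
Also $|\beta_0|\ge1-|\beta_0-1|$. The full sum is therefore at least $1+(\rho-1)|Q(0)-1|$. ∎

*Proof of Lemma 3.* Let $\nu_0+\nu_1$ be the harmonic measure of $D$ at $\mathrm i\mu$. The inequality holds because $\log\|E\|$ is subharmonic. The bounded harmonic function $\frac2\pi\arg\frac{b+w}{b-w}$ equals $0$ on the diameter and $1$ on the arc. Hence $\theta=\frac4\pi\arctan(\mu/b)$. ∎

*Proof of Lemma 4.* Let $\phi(\zeta)=\frac a2(\zeta+\zeta^{-1})$, and write $w=\phi(\xi)$ with $|\xi|<1$. Let $\eta_w$ be the image under $\phi$ of the Poisson measure at $\xi$. Since $\zeta^pQ(\phi(\zeta))$ is a polynomial,
$$\log|Q(w)|+p\log|\xi|\le\int\log|Q|\,d\eta_w.$$
The polynomial inequality follows because $|w|\ge\frac a2(|\xi|^{-1}-|\xi|)\ge a\log(1/|\xi|)$.

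The function $G(w)=\int\sqrt{|s|}\,d\eta_w(s)$ is harmonic in the upper half-plane and bounded by $\sqrt a$. Its boundary values equal $\sqrt{|w|}$ on $[-a,a]$, so they are at most $\sqrt{|w|}$ on the whole real line. The nonnegative harmonic function $\sqrt2\operatorname{Re}\sqrt{-\mathrm iw}$ has boundary values $\sqrt{|w|}$. The maximum principle for functions bounded above gives $G(w)\le\sqrt2\operatorname{Re}\sqrt{-\mathrm iw}\le\sqrt{2|w|}$. ∎

## Appendix B. Proofs of Theorem 5 and Corollary 6

Consider any run on a direct sum of blocks. Each inner output lies in a Krylov space. Iteration $k$ therefore acts on the block $(\lambda,s)$ as
$$P_k(\lambda,s)=I-(I+\alpha sJ)^{-1}\operatorname{diag}\big(q_{k,1}(\lambda),q_{k,2}(\lambda)\big)(\lambda I+sJ),$$
where the $q_{k,j}$ are real polynomials of degree less than $m_k$. The estimates below hold for all such polynomials, so it does not matter how the run chose them.

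Let $E=P_K\cdots P_1$. Since $(I+\alpha sJ)^{-1}=(I-\alpha sJ)/(1+\alpha^2s^2)$, the matrix $(1+\alpha^2s^2)^KE$ is a polynomial of degree at most $N$ in $\lambda$ and $2K$ in $s$. As $K\le N$, all possible functions $\|E\|_F^2$ lie in one space of dimension $O(N^2)$, and Lemma 1 applies.

The formula for $E$ also makes sense at complex $s$. The matrix $\lambda I+\mathrm i\lambda J$ annihilates $(1,\mathrm i)^\top$, so
$$E(\lambda,\mathrm i\lambda)\,(1,\mathrm i)^\top=(1,\mathrm i)^\top\qquad(\lambda>0,\ \alpha\lambda\ne1).\tag{4}$$

**Step 1: low curvature.** Suppose $\kappa>2(1+t)$, and put $b=L/(2(1+t))$. Then $\mu<b$ and $\alpha b<1/2$. For complex $|s|\le b$ we have $\|(I+\alpha sJ)^{-1}\|\le2$ and $\|\mu I+sJ\|\le2b$. Hence
$$\|P_k(\mu,s)\|\le\prod_{j=1,2}\big(1+4b|q_{k,j}(\mu)|\big).$$
Apply Lemma 2 on $[\mu,L]$ to $Q_{k,j}=1-\lambda q_{k,j}$, with $\lambda_0=0$ and $\delta=5b$. Since $L-\mu\ge7L/8$,
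$$\log\big(1+4b|q_{k,j}(\mu)|\big)\le\int\log|Q_{k,j}|\,d\omega_{5b}+5m_k\sqrt{b/L}.$$
The matrix $E(\lambda,0)$ is diagonal, with entries $\prod_kQ_{k,j}(\lambda)$. Summing over $k$ and $j$ gives
$$\log\|E(\mu,s)\|\le2\int\log\|E(\lambda,0)\|\,d\omega_{5b}+10N\sqrt{b/L}\qquad(|s|\le b).$$
By (4), $\|E(\mu,\mathrm i\mu)\|\ge1$. Apply Lemma 3 and use the last bound on the arc:
$$0\le\int\log\|E(\mu,s)\|\,d\nu_0+2\theta\int\log\|E(\lambda,0)\|\,d\omega_{5b}+10\theta N\sqrt{b/L}.$$
The two measures on the right have total mass $1+\theta$. Normalize their sum to a probability measure $\nu$, which is supported in $[\mu,L]\times[-b,b]$. Then
$$\int\log\|E\|\,d\nu\ge-\frac{40}{\pi}\,\frac{N\mu}{\sqrt{bL}}\ge-\frac{19N\sqrt{1+t}}{\kappa}.\tag{5}$$

**Step 2: high curvature.** Suppose $t\ge2$. Conjugation by $\operatorname{diag}(1,-1)$ turns $E(\lambda,s)$ into $E(\lambda,-s)$. So $E_{11}$ is even in $s$ and $E_{12}$ is odd. Define
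$$\psi=E_{11}(L,s)+(s/L)\,E_{12}(L,s).$$
This is an even polynomial of degree at most $2K$ divided by $(1+\alpha^2s^2)^K$. It is therefore a polynomial of degree at most $K$ in $v=1/(1+\alpha^2s^2)$.

The range $s\in[0,L]$ corresponds to $v\in[1/(1+t^2),1]$, and there $|\psi|\le\sqrt2\|E\|$. By (4), $\psi=1$ at $v_0=-1/(t^2-1)$. Apply Lemma 2 on this interval, with $\delta$ the distance from $v_0$ to its left endpoint. Then $\delta/\ell=2/(t^2-1)\le4/t^2$. We obtain a probability measure $\nu$ on $\{L\}\times[0,L]$ with
$$\int\log\|E\|\,d\nu\ge-\log\sqrt2-4K/t.\tag{6}$$

*Proof of Theorem 5.* If $\kappa>2t\sqrt{1+t}$, then $\kappa>2(1+t)$. For $t\ge2$ this follows from $t\ge\sqrt{1+t}$, and for $t<2$ from $\kappa\ge8$. So (5) applies, and $C(t)\le\frac32\kappa/\sqrt{1+t}$.

Otherwise $t\ge2$ and $C(t)\le3t$, and (6) applies with $K\le N$. In both cases Lemma 1 gives the claim. ∎

*Proof of Corollary 6.* Here $P_k=P$ for all $k$. Let $e^{-\gamma}$ be the largest spectral radius of $P$ on $[\mu,L]\times[-L,L]$. We may assume $\gamma>0$. Gelfand's formula and Fatou's lemma give
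$$\limsup_{K\to\infty}\frac1K\int\log\|P^K\|\,d\nu\le-\gamma.$$

If $t\le\sqrt\kappa$, then (5) applies with $N=Km$ and yields $\gamma\le27m\kappa^{-3/4}$. If $t>\sqrt\kappa$, then (6) yields $\gamma\le4/\sqrt\kappa$, which suffices when $m\ge\kappa^{1/4}/4$.

Finally, let $m<\kappa^{1/4}/4$, so that $\kappa>256$. The polynomial $Q=1-\lambda q_1$ is an eigenvalue of $P(\lambda,0)$, so $|Q|\le1$ on $[\mu,L]$. Lemma 2 with $\lambda_0=0$ and $\delta=(L-\mu)/m^2$ gives
$$|Q(\mu)-1|\le\frac{(e^2-1)m^2}{\kappa-1-m^2}\le\frac{7m^2}\kappa.$$
Hence $\gamma\le8m^2/\kappa\le2m\kappa^{-3/4}$. ∎

## Appendix C. Proof of Theorem 7

An iteration uses $1+(1-1/m)\le2$ gradients in expectation. Note that $2\le m\le2\sqrt t$. Let $H=\nabla^2F$ and
$$d=(I+\alpha S)(z-z^*),\qquad U=(I-\alpha S)(I+\alpha S)^{-1},\qquad R=(I+\alpha H)^{-1}(I-\alpha H).$$
The matrix $U$ is orthogonal. We have $z-z^*=\frac12(I+U)d$ and $\alpha S(z-z^*)=\frac12(I-U)d$. The minimizer $u^*=-\alpha(I+\alpha H)^{-1}T(z)$ of $\Phi$ therefore satisfies $2u^*=RUd-d$.

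Both branches of the algorithm return $u=c(H)u^*$ for a polynomial $c$.

- For the gradient step, $c(\lambda)=(1+\alpha\lambda)/(1+t)\in[0,1]$ on $[\mu,L]$.
- The Chebyshev residual polynomial is bounded by $2e^{-2m/\sqrt{1+t}}<1/3$. After the damping by $3/4$, $c(\lambda)\in[1/2,1]$ on $[\mu,L]$.

The mean $\bar c$ of $c$ thus satisfies
$$\frac1{2m}+\frac{1+\alpha\lambda}{2(1+t)}\le\bar c(\lambda)\le1.\tag{7}$$

Work in an orthonormal eigenbasis of $H$. Let $\lambda_i,c_i,\bar c_i,r_i$ be the eigenvalues of $H,c(H),\bar c(H),R$. By (2), $d_i^+=(1-c_i)d_i+c_ir_i(Ud)_i$. Convexity of the square gives, conditionally on $d$,
$$\mathbb E(d_i^+)^2\le(1-\bar c_i)d_i^2+\bar c_ir_i^2(Ud)_i^2.$$
Put $\rho_i=(1+r_i^2)/2\ge r_i^2$ and $\Psi(d)=\sum_id_i^2/(\bar c_i\rho_i)$. Since $\|Ud\|=\|d\|$,
$$\mathbb E\,\Psi(d^+)\le\sum_i\frac{(1-\bar c_i)d_i^2}{\bar c_i\rho_i}+\|d\|^2=\sum_i\big(1-\bar c_i(1-\rho_i)\big)\frac{d_i^2}{\bar c_i\rho_i}.$$

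With $\xi=\alpha\lambda_i\ge t/\kappa$, we have $1-\rho_i=2\xi/(1+\xi)^2$.

- If $\xi\le1$, the first term of (7) gives $\bar c_i(1-\rho_i)\ge\xi/(4m)\ge\sqrt t/(8\kappa)$.
- If $\xi\ge1$, the second term gives $\bar c_i(1-\rho_i)\ge1/(2(1+t))\ge1/(4t)$.

Both values are at least $1/(12C(t))$. So $\mathbb E\,\Psi$ is multiplied by at most $1-1/(12C(t))$ in each iteration. Finally,
$$\|z-z^*\|^2\le\|d\|^2\le\Psi(d)\le4m\|d\|^2\le8\sqrt t\,(1+\alpha^2\|A\|^2)\|z-z^*\|^2.\qquad∎$$

## Appendix D. Proof of Theorem 8

On a block, a gradient difference multiplies a vector by $\lambda$, and a product multiplies it by $sJ$. Since $J^2=-I$, we identify $J$ with $\mathrm i$. The matrix corresponding to a complex number $E$ has Frobenius norm $\sqrt2|E|$.

By induction on its operations, a cycle with $m$ gradients and at most $p$ products multiplies the error by
$$P(\lambda,s)=1-q(\lambda,s)(\lambda+\mathrm is),\qquad\deg_\lambda P\le m,\quad\deg_sP\le p,$$
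where $q$ is a complex polynomial. We construct one probability measure $\nu$ such that every polynomial of this form, for every $m$, satisfies
$$\int\log|P|\,d\nu\ge-14m\sqrt{p/(\kappa\chi)}.\tag{8}$$
Put $b=a/p>\mu$ and $Q(s)=P(\mu,s)$.

**Step 1.** Since $Q(\mathrm i\mu)=1$, Lemma 3 gives
$$0\le\int\log|Q|\,d\nu_0+\int\log\big(1+|Q(w)-1|\big)\,d\nu_1(w).\tag{9}$$

**Step 2.** On the arc, $p|w|/a=1$. Lemma 4, applied to $Q-1$, gives $\log|Q(w)-1|\le\int\log(3|Q-1|)\,d\eta_w$. The function $r\mapsto\log(1+e^r)$ is increasing and convex, so Jensen's inequality yields
$$\log\big(1+|Q(w)-1|\big)\le\int\log\big(1+3|Q(s)-1|\big)\,d\eta_w(s).\tag{10}$$
This also holds trivially when $Q\equiv1$.

**Step 3.** For real $s$, the polynomial $P(\cdot,s)$ equals $1$ at $\lambda_0=-\mathrm is$. Lemma 2 on $[\mu,L]$, with $\delta(s)=4|\mu+\mathrm is|$, gives
$$\log\big(1+3|Q(s)-1|\big)\le\int\log|P(\lambda,s)|\,d\omega_{\delta(s)}(\lambda)+4m\sqrt{\frac{|\mu+\mathrm is|}{L-\mu}}.\tag{11}$$

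Define $\nu$ by
$$\int\phi\,d\nu=\int\phi(\mu,s)\,d\nu_0(s)+\iiint\phi(\lambda,s)\,d\omega_{\delta(s)}(\lambda)\,d\eta_w(s)\,d\nu_1(w).$$
This is a probability measure on $[\mu,L]\times[-a,a]$ that does not depend on $P$. The function $\log|P|$ is bounded above there, so it may be integrated iteratively.

By Lemma 4, for $w$ on the arc,
$$\int\sqrt{|\mu+\mathrm is|}\,d\eta_w(s)\le\sqrt\mu+\sqrt{2b}\le(1+\sqrt2)\sqrt b.$$
Combining (9), (10) and (11), we get
$$\int\log|P|\,d\nu\ge-\frac{4\mu}{\pi b}\cdot4m(1+\sqrt2)\sqrt{\frac{8b}{7L}}\ge-\frac{14m\mu}{\sqrt{bL}},$$
which is (8).

The error polynomial of a run is the product $E=\prod_kP_k$ over its cycles. Summing (8) gives $\int\log|E|\,d\nu\ge-14N\sqrt{p/(\kappa\chi)}$. Each cycle uses at least one gradient, so there are at most $N$ cycles. Hence $|E|^2$ is a real polynomial of degree at most $2N$ in $\lambda$ and $2pN$ in $s$. Lemma 1 completes the proof. ∎

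## Appendix E. Proof of Theorem 9

Oracle values enter the algorithm through $S(c_n-c_{n-1})$ and
$$\nabla F(\hat v_i)+r_j=T(z)+\big(\nabla F(\hat v_i)-\nabla F(z)\big)+S\big(2(c_{j-1}-z)-(c_{j-2}-z)\big).$$
Every new point is an affine combination of earlier points plus a multiple of such a vector. So the algorithm is a cycle. It needs the $n+1$ products $Sc_0,\dots,Sc_n$ and $m\le n+2\sqrt{Ln\eta}=n+\sqrt{2n\kappa/\chi}$ gradients.

The identity also shows that we may translate $z^*$ to the origin and subtract from $F$ its linearization there. So assume $z^*=0$, $F(0)=0$ and $\nabla F(0)=0$.

The grid satisfies $\sqrt{\tau_i}-\sqrt{\tau_{i-1}}\le1/(2\sqrt L)$, which implies $L\gamma_i^2\le\tau_i$. Let $l_i\le F$ be the linearization of $F$ at $\hat v_i$. Since $\bar v_i-\hat v_i=\gamma_i(v_i-v_{i-1})/\tau_i$, smoothness gives
$$\tau_iF(\bar v_i)\le\tau_{i-1}F(\bar v_{i-1})+\gamma_il_i(v_i)+\tfrac12\|v_i-v_{i-1}\|^2.$$
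Moreover, $l_i(v_i)\le\langle\nabla F(\hat v_i),v_i\rangle$, because $l_i(0)\le0$. For $i\in I_j$, the optimality condition for $v_i$ reads
$$\nabla F(\hat v_i)=-r_j-\frac{v_i-c_{j-1}}\eta-\frac{v_i-v_{i-1}}{\gamma_i}.$$
With $\Psi_i=\tau_iF(\bar v_i)+\frac12\|v_i\|^2$, these facts combine to
$$\Psi_i-\Psi_{i-1}\le-\gamma_i\langle r_j,v_i\rangle-\frac{\gamma_i}\eta\langle v_i-c_{j-1},v_i\rangle.$$

Put $\Delta_j=c_j-c_{j-1}$. The weights $\gamma_i/\eta$ sum to one over $I_j$, and $v\mapsto\langle v-c_{j-1},v\rangle$ is convex. Hence
$$\sum_{i\in I_j}(\Psi_i-\Psi_{i-1})\le-\eta\langle r_j,c_j\rangle-\langle\Delta_j,c_j\rangle.\tag{12}$$
Since $r_j=S(c_j-\Delta_j+\Delta_{j-1})$ and $S$ is skew-symmetric,
$$\langle r_j,c_j\rangle=-\langle S\Delta_j,c_j\rangle+\langle S\Delta_{j-1},c_{j-1}\rangle+\langle S\Delta_{j-1},\Delta_j\rangle.$$
We also have
$$2\langle\Delta_j,c_j\rangle=\|c_j\|^2-\|c_{j-1}\|^2+\|\Delta_j\|^2,\qquad\eta\,|\langle S\Delta_{j-1},\Delta_j\rangle|\le\tfrac14\big(\|\Delta_{j-1}\|^2+\|\Delta_j\|^2\big).$$
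So the right side of (12) is at most $W_{j-1}-W_j$, where
$$W_j=\tfrac12\|c_j\|^2-\eta\langle S\Delta_j,c_j\rangle+\tfrac14\|\Delta_j\|^2\ge\tfrac12\|c_j-\eta S\Delta_j\|^2.$$

Summing over $j$ gives $\Psi_m+W_n\le\Psi_0+W_0=\|z\|^2$. Since $F(\bar v_m)\ge\frac\mu2\|\bar v_m\|^2$ and $\tau_m=n\eta$,
$$\mu n\eta\,\|\bar v_m\|^2+\|v_m\|^2+\|\tilde c\|^2\le2\|z\|^2.$$
By convexity of the squared norm,
$$\|z^+\|^2\le\frac{2}{2+\mu n\eta}\|z\|^2=\Big(1+\frac n{4\chi}\Big)^{-1}\|z\|^2.\qquad∎$$
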